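# Sharp limits of gain mismatch for non-trivial consensus on noisy signed matrix-weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu and Wu steer a signed matrix-weighted network with additive and multiplicative measurement noises to a preset non-zero state, using one vanishing control gain shared by all agents. We determine how far the gains of different agents may differ. The networks satisfy their connectivity, in-degree dominance and boundedness conditions, and the symmetric part of the grounded Laplacian is uniformly positive definite. Each gain is continuous and nonincreasing, and lies between constant multiples of $(1+t)^{-b}$ and $(1+t)^{-a}$, where $0<a\le b<1$.

Consider at least three agents, with states of dimension at least two. Mean square and almost sure consensus are guaranteed on all such fixed topologies if and only if $b\le 2a$. With $n$ different gain functions, they are guaranteed on all such time-varying topologies if and only if $(n-1)b\le na$. Beyond each threshold we construct networks and gains for which the error is almost surely unbounded, although the noise-free system converges faster than any power of $t$. The time-varying examples switch among finitely many undirected complete graphs, with dwell times tending to infinity. Finally, nonincreasing gains within any prescribed factor $\rho>1$ of $1/(1+t)$ can destroy consensus on a suitable fixed three-agent network.

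## Highlights

- Finds exact worst-case thresholds for nonincreasing agent-dependent gains with power-law bounds.
- Shows that the threshold tightens with the number of different gains only when the topology varies.
- Constructs noise-induced divergence under switching, although every gain is non-integrable and square integrable.
- Shows that the gain $1/(1+t)$ has no mismatch margin valid for all admissible networks.

## 1. Introduction

Vanishing control gains are the standard means of reaching consensus from noisy measurements [3]. For scalar weights, Zong, Li and Zhang [4] gave gain conditions that cover additive and multiplicative noises together. Signed weights [5] add antagonism to the model, and matrix weights [6, 7] add coupling between coordinates.

Niu and Wu [1] combined these features, using the grounded Laplacian theory of [2]. They obtained convergence of all agents to a preset non-zero vector, called non-trivial consensus. Their mean square results assume $\int_0^\infty c=\infty$ and $c(t)\to0$. Their almost sure results also assume $\int_0^\infty c^2<\infty$. All four of their theorems require every agent to use the same function $c(t)$, which is a global requirement in an otherwise local update rule.

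For scalar weights this requirement is known to be unnecessary. Cheng et al. [8] proved mean square leader-following consensus on fixed graphs for agent-dependent gains of a common order $t^{-a}$ with convergent ratios. Tsitsiklis [9] allowed uncoordinated step sizes in stochastic approximation under a maximum-norm contraction property, which matrix-weighted networks generally lack. For games, Yousefian, Nedić and Shanbhag [10] treated strongly monotone problems with coordinated player-dependent step sizes, and Chasnov et al. [11] treated stochastic learning on two separated time scales. These are convergence results. They do not locate the amount of mismatch at which a protocol such as that of [1] breaks down.

This paper locates it for nonincreasing gains between the orders $t^{-b}$ and $t^{-a}$, where $0<a\le b<1$. The networks are those of [1], with the uniform positivity condition used in its proofs. All counterexamples have $N\ge3$ agents and state dimension $d\ge2$.

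1. For fixed topologies the exact threshold is $b\le2a$ (Theorem 1). Three agents and two different gains suffice for divergence beyond it.
2. The restriction $b<1$ is needed. Gains arbitrarily close in ratio to $1/(1+t)$, the gain chosen in the examples of [1], can fail on a fixed topology (Theorem 2).
3. For time-varying topologies and $n$ different gains the exact threshold is $(n-1)b\le na$ (Theorem 3). Hence no gap $b>a$ is safe for every number of gains. For $n\ge3$, divergence can occur even when each gain satisfies all the gain conditions of [1].

Below each threshold we also obtain the optimal worst-case exponent of the mean square rate, for $a<b$.

Several tools are classical. Moving from the exponent $2$ to a nearby exponent $p$ follows an idea of Meyers [12]. A Lyapunov function built from the residual is Krasovskii's device, and our stiff limit is a singular perturbation [13]. The counterexamples use parametric resonance [14] and the dragging of a vector by successive projections [15]. The work here is to realize these mechanisms within the protocol of [1], with gains that never increase, at exactly the rate that the upper bounds allow.

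Section 2 fixes the model. Section 3 states the assumptions and proves three basic lemmas. Section 4 contains the theorems, Section 5 evaluates two examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The first two coordinate vectors of $\mathbb R^d$ are $e_1,e_2$, and $\mathbf 1_d$ is the all-ones vector. A vector $z\in\mathbb R^{Nd}$ has blocks $z_1,\dots,z_N\in\mathbb R^d$.

For a non-zero symmetric semi-definite matrix $A$, let $\operatorname{sgn}(A)=1$ if $A\succeq0$ and $\operatorname{sgn}(A)=-1$ if $A\preceq0$. Put $\operatorname{sgn}(0)=0$ and $|A|=\operatorname{sgn}(A)A$. The letter $K$ denotes positive constants that may change from line to line. They do not depend on time or on the running indices.

### 2.2. Graph theory

A topology on $v_1,\dots,v_N$ assigns a symmetric semi-definite weight $A_{ij}\in\mathbb R^{d\times d}$ to the edge from $v_j$ to $v_i$, with $A_{ii}=0$. It is undirected if $A_{ij}=A_{ji}$ for all $i,j$. A positive-negative path is a directed path whose weights are all definite. Define

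$$
D_i^{\rm in}=\sum_j|A_{ij}|,\qquad D_i^{\rm out}=\sum_j|A_{ji}|,\qquad B_i=\sum_{j:\,\operatorname{sgn}(A_{ij})=-1}|A_{ij}|.
$$

For a coupling coefficient $\delta>0$, the grounded Laplacian $L_B$ has diagonal blocks $D_i^{\rm in}+\delta B_i$ and off-diagonal blocks $-A_{ij}$.

A *network* consists of deterministic, measurable, locally bounded functions $A_{ij}(t)$ and $\delta(t)>0$. It has a *fixed topology* if these functions are constant.

### 2.3. Model description

Let $\theta\ne0$ be the target, and let $x_0(t)=(1+2/\delta(t))\theta$. We use the protocol of [1], except that agent $i$ has its own gain $c_i(t)$:

$$
\begin{aligned}
dx_i={}&c_i\sum_j|A_{ij}|\Big[\big(\operatorname{sgn}(A_{ij})x_j-x_i\big)dt+\sigma_{ji}\mathbf 1_d\,dw_{1ji}+f_{ji}(x_j-x_i)\,dw_{2ji}\Big]\\
&+c_i\,\delta B_i\,(x_0-x_i)\,dt .
\end{aligned}\tag{1}
$$

The $w_{1ji},w_{2ji}$ are independent scalar Brownian motions, and initial states are deterministic. Agent $i$ is *informed* when $B_i\neq0$.

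## 3. Problem formulation

**Assumption 3.1.** Each $\sigma_{ji}$ is positive. Each $f_{ji}$ is locally Lipschitz and satisfies $\|f_{ji}(x)\|\le\bar\sigma\|x\|$.

The local Lipschitz condition ensures that (1) has a unique solution. Its moments of all orders are locally bounded [16].

**Assumption 3.2.** At each time the vertices split into sets $\mathcal V_1$ and $\mathcal V_2$ with the following properties.

1. If $v_i\in\mathcal V_1$, then $B_i\succ0$ and $2\delta B_i+D_i^{\rm in}-D_i^{\rm out}\succ0$.
2. If $v_i\in\mathcal V_2$, then $D_i^{\rm in}\succeq D_i^{\rm out}$, and a positive-negative path leads from $\mathcal V_1$ to $v_i$.

This combines the topology assumption of [1] with its lower bound on $\delta$.

**Assumption 3.3.** The weights $A_{ij}(t)$ are bounded, and there is $\lambda>0$ such that $z^\top L_B(t)z\ge\lambda\|z\|^2$ for all $t$ and $z$.

A network is *admissible* if it satisfies Assumptions 3.2 and 3.3. Assumption 3.1 is in force throughout.

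**Remark 1.** With $s_{ij}=\operatorname{sgn}(A_{ij})$, expansion gives the identity [2]

$$
2z^\top L_Bz=\sum_{i,j}(z_i-s_{ij}z_j)^\top|A_{ij}|(z_i-s_{ij}z_j)+\sum_i z_i^\top\big(2\delta B_i+D_i^{\rm in}-D_i^{\rm out}\big)z_i .\tag{2}
$$

Under Assumption 3.2 every term is nonnegative. If the sum vanishes, then $z$ vanishes on $\mathcal V_1$, and hence along all positive-negative paths from $\mathcal V_1$. Thus Assumption 3.3 is automatic when the network takes finitely many values.

For general time-varying networks, the theorems of [1] state pointwise positivity, while their proofs use a uniform $\lambda$. Pointwise positivity alone is insufficient. If the weights of a fixed admissible network are multiplied by $e^{-t}$ and the gain is bounded, the transition matrix of the mean error converges to an invertible matrix.

Put $\varepsilon=x-\mathbf 1_N\otimes\theta$ and $C(t)=\operatorname{diag}(c_1(t),\dots,c_N(t))\otimes I_d$. The drift of (1) vanishes at $\varepsilon=0$, so

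$$
d\varepsilon=-C(t)L_B(t)\varepsilon\,dt+C(t)G(t)\,dw_1+C(t)H(t,\varepsilon)\,dw_2 .\tag{3}
$$

The column of $G$ belonging to $w_{1ji}$ has $i$th block $\sigma_{ji}|A_{ij}|\mathbf 1_d$ and is zero elsewhere. Moreover, $\|G\|_F\le K$ and $\|H(t,\varepsilon)\|_F\le K\|\varepsilon\|$.

**Definition 1.** *Mean square non-trivial consensus* means that $\mathbb E\|\varepsilon(t)\|^2\to0$ for every initial state. *Almost sure non-trivial consensus* means that $\varepsilon(t)\to0$ a.s. for every initial state.

**Definition 2.** Let $1\le n\le N$ and $0<a\le b<1$. The class $\mathcal C_n(a,b)$ consists of the tuples $(c_1,\dots,c_N)$ of continuous nonincreasing functions, at most $n$ of them different, such that for some $K$

$$
K^{-1}(1+t)^{-b}\le c_i(t)\le K(1+t)^{-a}\qquad\text{for all } i \text{ and } t\ge0 .
$$

Write $\bar c=\max_ic_i$ and $\underline c=\min_ic_i$. For $s\le t$ put $R(t,s)=\bar c(s)/\underline c(t)\ge1$. Let $\Phi(t,s)$ be the transition matrix of $\dot z=-C(t)L_B(t)z$. Differentials of gains are understood in the Stieltjes sense.

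The first lemma bounds the amplification that decreasing gains can produce. Its strict inequalities will settle the boundary cases of the theorems.

**Lemma 1.** Consider an admissible network and gains in $\mathcal C_n(a,b)$, where $n\ge2$. There is $\kappa\in(0,n-1)$ such that

$$
\|\Phi(t,s)\|^2\le K\,R(t,s)^{\kappa}\exp\Big(-\lambda\int_s^t\underline c(u)\,du\Big),\qquad 0\le s\le t.\tag{4}
$$

If the topology is fixed, one can take $\kappa\in(0,1)$. If $n=1$, then (4) holds with $\kappa=0$.

*Proof.* For $p>1$ put $\|z\|_p^p=\sum_i\|z_i\|^p$. Let $J_p(z)$ have blocks $\|z_i\|^{p-2}z_i$, read as zero when $z_i=0$. We first show that, for all $p$ close enough to $2$,

$$
J_p(z)^\top L_B(t)z\ge\tfrac{\lambda}{2}\|z\|_p^p\qquad\text{for all }t,z.\tag{5}
$$

By homogeneity assume $\|z\|_p=1$, and put $u_i=\|z_i\|^{p/2-1}z_i$. Then $\|u\|=1$, so $u^\top L_Bu\ge\lambda$. The diagonal blocks of $L_B$ contribute equally to $u^\top L_Bu$ and to $J_p(z)^\top L_Bz$. The off-diagonal blocks are bounded. Since $\|z_i\|\le1$, both $u-z$ and $J_p(z)-z$ tend to zero uniformly as $p\to2$. This proves (5).

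Fix $p>2$ satisfying (5). List the gain functions as $g_1,\dots,g_n$, with repetitions if there are fewer than $n$. Along a solution, $V=\sum_i\|z_i\|^p/c_i$ satisfies

$$
dV=-\sum_i\frac{\|z_i\|^p}{c_i}\,d\ln c_i-pJ_p(z)^\top L_Bz\,dt\le-V\sum_{l=1}^n d\ln g_l-\frac{p\lambda}{2}\,\underline c\,V\,dt .
$$

Integrating, and using $\underline cV\le\|z\|_p^p\le\bar cV$, gives

$$
\|z(t)\|_p^p\le\frac{\bar c(t)}{\underline c(s)}\prod_{l=1}^n\frac{g_l(s)}{g_l(t)}\;e^{-\frac{p\lambda}{2}\int_s^t\underline c}\;\|z(s)\|_p^p .
$$

The factor $\underline c(s)$ cancels one of the $g_l(s)$, and $\bar c(t)$ cancels one of the $g_l(t)$. The remaining quotient is at most $R(t,s)^{n-1}$. Equivalence of norms yields (4) with $\kappa=2(n-1)/p$. This also covers $n=1$.

For a fixed topology, take instead $p\in(1,2)$ satisfying (5). The residual $r=L_Bz$ obeys $\dot r=-L_BCr$. Since the gains are nonincreasing, $W=\sum_ic_i^{p-1}\|r_i\|^p$ satisfies

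$$
dW\le-pJ_p(Cr)^\top L_B(Cr)\,dt\le-\frac{p\lambda}{2}\,\underline c\,W\,dt .
$$

Hence $\|r(t)\|_p^p\le R(t,s)^{p-1}e^{-\frac{p\lambda}{2}\int_s^t\underline c}\|r(s)\|_p^p$. As $L_B$ is invertible, (4) holds with $\kappa=2(p-1)/p<1$. ∎

Because $b<1$, Lemma 1 implies

$$
\|\Phi(t,s)\|\le K\exp(-t^{1-b}/K),\qquad 0\le s\le t/2 .\tag{6}
$$

In particular, the noise-free system always converges. Any failure of consensus within $\mathcal C_n(a,b)$ is therefore caused by the noises.

**Lemma 2.** Consider an admissible network and gains in $\mathcal C_n(a,b)$. Suppose that $\|\Phi(t,s)\|^2\le KR(t,s)^\kappa$ for some $\kappa\ge0$, and that $\gamma=\kappa(b-a)-a$ is negative. Then $\mathbb E\|\varepsilon(t)\|^2=O(t^\gamma)$ and $\varepsilon(t)\to0$ a.s.

*Proof.* We first estimate $Q(t)=\int_0^t\|\Phi(t,s)C(s)\|_F^2\,ds$ for $t\ge1$. For a unit vector $v$, put $y(s)=\Phi(t,s)^\top v$. Then $y'=L_B^\top Cy$, so

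$$
d(y^\top Cy)\ge y^\top(dC)\,y+2\lambda\|Cy\|^2ds .
$$

Integration over $[t/2,t]$ and monotonicity of the gains give

$$
2\lambda\int_{t/2}^t\|Cy\|^2ds\le\bar c(t)+\sup_{t/2\le s\le t}\|\Phi(t,s)\|^2\sum_ic_i(t/2)\le Kt^{\gamma}.
$$

Sum over an orthonormal basis of vectors $v$, and use (6) on $[0,t/2]$. This gives $Q(t)=O(t^\gamma)$.

Variation of constants in (3) gives

$$
\varepsilon(t)=\Phi(t,0)\varepsilon(0)+\int_0^t\Phi(t,s)C(s)\big[G\,dw_1+H\,dw_2\big].
$$

For an integer $m\ge1$ let $\mu(t)=(\mathbb E\|\varepsilon(t)\|^{2m})^{1/m}$. The Burkholder–Davis–Gundy and Minkowski inequalities yield

$$
\mu(t)\le K\|\Phi(t,0)\|^2+KQ(t)\Big(1+\sup_{s\le t}\mu(s)\Big).
$$

Since $Q(t)\to0$ and $\mu$ is locally bounded, $\mu$ is bounded. The same inequality then gives $\mu(t)=O(t^\gamma)$. The case $m=1$ is the mean square estimate.

For $t\in[k,k+1]$ put $Y=\|\varepsilon\|^2+\bar c(k)^2$. The diagonal blocks of $L_B$ are positive semi-definite and the others are bounded. By Itô's formula, the drift of $Y$ is therefore at most $KY$, and its quadratic variation has density at most $KY^2$. The Burkholder–Davis–Gundy and Gronwall inequalities, applied to $Y^m$, give

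$$
\mathbb E\sup_{k\le t\le k+1}\|\varepsilon(t)\|^{2m}\le K\,\mathbb E\,Y(k)^m\le Kk^{m\gamma}.
$$

Choose $m$ with $m\gamma<-1$. These bounds are then summable in $k$, so $\varepsilon(t)\to0$ a.s. ∎

The lower bounds reduce to a deterministic object on a finite time interval.

**Definition 3 (pumping cycle).** A *pumping cycle* of ratio $\rho>1$ consists of an admissible network on $[0,T]$ and continuous nonincreasing gains $c_i^*$ with $c_i^*(0)=1$ and $c_i^*(T)=1/\rho$. The network has constant $\delta$ and a right-continuous topology with finitely many constant pieces. Its transition matrix $\Psi=\Phi^*(T,0)$ must satisfy two conditions.

1. It has a simple real eigenvalue $\nu$ with $|\nu|>1$, and all other eigenvalues have smaller modulus.
2. The left eigenvector $\ell$ for $\nu$ satisfies $\ell_i^\top|A_{ij}(0)|\mathbf 1_d\ne0$ for some $i,j$.

The *exponent* of the cycle is $\chi=2\ln|\nu|/\ln\rho$.

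Condition 1 is stable under small real perturbations of $\Psi$, and $\nu$ and the suitably normalized $\ell$ vary continuously. Condition 2 says that the additive noise reaches the growing mode.

**Lemma 3.** Take a pumping cycle of exponent $\chi$ with at most $n$ different gains, and let $0<a<b<1$. There are an admissible network and gains in $\mathcal C_n(a,b)$ such that, for every $\beta<\chi(b-a)-a$,

$$
\limsup_{t\to\infty}t^{-\beta}\|\varepsilon(t)\|^2=\infty\ \text{ a.s.},\qquad\limsup_{t\to\infty}t^{-\beta}\,\mathbb E\|\varepsilon(t)\|^2=\infty .\tag{7}
$$

This holds for every initial state and all noise intensities satisfying Assumption 3.1. The network uses only the topologies of the cycle. If it switches, its dwell times tend to infinity.

*Proof.* To *run the cycle at level* $h\le1$ from time $t_*$ means to use, for a duration $T/h$, the gains $hc_i^*(\tau)$ and the topology of the cycle at time $\tau=h(t-t_*)$. In the time $\tau$, and with rescaled Brownian motions, (3) becomes

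$$
d\varepsilon=-C^*L_B^*\varepsilon\,d\tau+\sqrt h\,C^*\big[G^*d\tilde w_1+H^*d\tilde w_2\big].\tag{8}
$$

During the run, every gain falls from $h$ to $h/\rho$.

*Step 1: consecutive cycles.* Run cycles at levels $h,h\rho^{-1},h\rho^{-2},\dots$, and let $X_j$ be the error after $j$ of them. Variation of constants in (8) gives

$$
X_{j+1}=\Psi X_j+U_j+Z_j,
$$

where $U_j$ and $Z_j$ are the additive and multiplicative noise integrals. They are uncorrelated and have zero mean given the past. The vector $U_j$ is Gaussian and independent of the past. The Itô isometry and Gronwall's inequality on $[0,T]$ give

$$
\mathbb E\|U_j\|^2\le Kh\rho^{-j},\qquad\mathbb E\|Z_j\|^2\le Kh\rho^{-j}\big(\mathbb E\|X_j\|^2+h\big).\tag{9}
$$

Furthermore,

$$
\operatorname{Var}(\ell^\top U_0)=h\int_0^T\|\ell^\top\Phi^*(T,\tau)C^*(\tau)G^*(\tau)\|^2d\tau\ge h/K.\tag{10}
$$

Indeed, the integrand is right-continuous at $0$, where it equals $\nu^2\|\ell^\top G^*(0)\|^2>0$ by condition 2.

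Condition 1 gives $\|\Psi^j\|\le K|\nu|^j$. Put $y_j=\nu^{-2j}\mathbb E\|X_j\|^2$. Orthogonality of martingale differences and (9) give

$$
y_j\le Ky_0+K\sum_{l<j}h\rho^{-l}(1+y_l).
$$

By the discrete Gronwall inequality,

$$
y_j\le K\big(\mathbb E\|X_0\|^2+h\big),\tag{11}
$$

with $K$ independent of $j$ and $h$.

*Step 2: the gains.* Choose $t_1$ large, and define recursively

$$
h_k=t_k^{-a},\qquad j_k=\Big\lfloor\frac{(b-a)\ln t_k}{\ln\rho}\Big\rfloor,\qquad t_{k+1}=\big(h_k\rho^{-j_k}\big)^{-1/a}.
$$

Then $h_{k+1}=h_k\rho^{-j_k}$ and $t_k^{-b}\le h_{k+1}<\rho t_k^{-b}$.

At time $t_k$ start $j_k$ consecutive cycles, the first at level $h_k$. They end at a time $s_k=t_k+O(t_k^b)$. Since $a<b<1$, a large $t_1$ ensures $s_k\le2t_k$ and $t_{k+1}\ge4t_k$ for all $k$. On $[s_{k-1},t_k]$, where $s_0=0$, keep all gains equal to $h_k$ and use the first topology of the cycle.

The gains are continuous and nonincreasing. On $[t_k,s_k]$ they lie between $t_k^{-b}$ and $t_k^{-a}$. On $[s_k,t_{k+1}]$ they equal $h_{k+1}$, which lies between $t^{-b}$ and $t^{-a}$. So they belong to $\mathcal C_n(a,b)$. The network is admissible by Remark 1. Its dwell times tend to infinity because the levels tend to zero.

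*Step 3: the error at time $t_k$.* Put $V=\mathbb E[\varepsilon^\top C^{-1}\varepsilon]$. Itô's formula gives

$$
dV\le-V\sum_id\ln c_i+\Big[-2\lambda\,\mathbb E\|\varepsilon\|^2+K\bar c\,\big(1+\mathbb E\|\varepsilon\|^2\big)\Big]dt .
$$

For large $t$ the bracket is at most $-\lambda\underline cV+K\bar c$. Hence $d(V\prod_ic_i)\le K\,dt$, and $V(t)\le K(1+t)^{1+Nb}$.

On $[t_k/2,t_k]$ all gains equal $h_k$. For large $k$ it follows that

$$
V(t_k)\le Kt_k^{1+Nb}\exp(-\lambda t_k^{1-a}/2)+K\le K .
$$

Thus $\mathbb E\|\varepsilon(t_k)\|^2\le Kh_k$.

*Step 4: the error at time $s_k$.* Apply Step 1 with $h=h_k$ and $X_0=\varepsilon(t_k)$. Then

$$
\nu^{-j_k}\ell^\top\varepsilon(s_k)=\ell^\top X_0+\sum_{j<j_k}\nu^{-j-1}\ell^\top U_j+\sum_{j<j_k}\nu^{-j-1}\ell^\top Z_j .
$$

The first sum is Gaussian and independent of $X_0$. By (10), its variance is at least $h_k/K$. By (9), (11) and Step 3, the second sum has second moment at most $Kh_k^2$. For $0<\eta<1/2$, the bound on a Gaussian density and Chebyshev's inequality give

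$$
\mathbb P\Big(|\nu^{-j_k}\ell^\top\varepsilon(s_k)|\le h_k^{1/2+\eta}\Big)\le Kh_k^{\eta}+Kh_k^{1-2\eta}.
$$

These probabilities are summable. By the Borel–Cantelli lemma, almost surely for all large $k$,

$$
\|\varepsilon(s_k)\|^2\ge K^{-1}\rho^{\chi j_k}h_k^{1+2\eta}\ge K^{-1}s_k^{\chi(b-a)-a-2a\eta}.
$$

Taking $\eta$ small shows that $s_k^{-\beta}\|\varepsilon(s_k)\|^2\to\infty$ a.s. Fatou's lemma gives the second statement in (7). ∎

## 4. Main results

### 4.1. Fixed topology

**Theorem 1.** Let $0<a\le b<1$.

1. If $b\le2a$, every admissible network with fixed topology achieves mean square and almost sure non-trivial consensus for all gains in $\mathcal C_N(a,b)$. Moreover, $\mathbb E\|\varepsilon(t)\|^2=O(t^{b-2a})$.
2. Let $a<b$, $N\ge3$, $d\ge2$ and $\beta<b-2a$. There are an admissible network with fixed topology and gains in $\mathcal C_2(a,b)$ such that (7) holds for every initial state.

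In particular, for $N\ge3$ and $d\ge2$, either form of consensus is guaranteed over this class if and only if $b\le2a$.

*Proof.* For part 1, Lemma 1 gives $\kappa<1$. If $a<b$, then $\kappa(b-a)-a<b-2a\le0$. If $a=b$, both exponents equal $-a$. Lemma 2 applies in either case.

For part 2, by Lemma 3 it suffices to construct pumping cycles with a single topology, two gains and exponent arbitrarily close to $1$. We start with $N=3$.

*The topology.* Let $M\ge4$. Put $\Pi_k=I_d-e_ke_k^\top$ and

$$
S_k=M\Pi_k+\frac2M e_ke_k^\top\quad(k=1,2),\qquad F=e_1e_2^\top+e_2e_1^\top .
$$

The leading $2\times2$ block of $S_k\pm F$ has determinant $1$ and trace $M+2/M$. Hence $S_k\pm F\succeq(M+2/M)^{-1}I_d$. Take $\delta=M^2$ and

$$
\begin{aligned}
A_{12}&=S_2+F,&A_{23}&=S_1+F,&A_{13}&=-S_1/\delta,\\
A_{21}&=S_2-F,&A_{32}&=S_1-F,&A_{31}&=-S_2/\delta .
\end{aligned}\tag{12}
$$

All six weights are definite, and $D_2^{\rm in}=D_2^{\rm out}=S_1+S_2$. For $i=1$ and $i=3$, the matrix $2\delta B_i+D_i^{\rm in}-D_i^{\rm out}$ equals, respectively,

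$$
2(S_1+F)+(S_1-S_2)/\delta\qquad\text{and}\qquad2(S_2-F)+(S_2-S_1)/\delta .
$$

Both have smallest eigenvalue at least $2/(M+2/M)-1/M\ge1/(2M)$. So the network is admissible with $\mathcal V_1=\{v_1,v_3\}$.

*The limit $M\to\infty$.* We have $L_B=ML_0+L_1+O(1/M)$, where $L_0$ is symmetric with

$$
z^\top L_0z=\|\Pi_2(z_1-z_2)\|^2+\|\Pi_1(z_2-z_3)\|^2+\|\Pi_1z_1\|^2+\|\Pi_2z_3\|^2,
$$

and

$$
L_1=\begin{bmatrix}1&-1&0\\1&0&-1\\0&1&-1\end{bmatrix}\otimes F .
$$

The kernel of $L_0$ is spanned by $\phi=(e_1,e_1,0)$ and $\psi=(0,e_2,e_2)$. Direct calculation gives

$$
\phi^\top L_1\phi=\psi^\top L_1\psi=0,\qquad\phi^\top L_1\psi=-2,\qquad\psi^\top L_1\phi=2.\tag{13}
$$

Let $C$ be constant, and use the inner product $z^\top C^{-1}z'$. Then $CL_0$ is self-adjoint and positive semi-definite. Let $P$ be the orthogonal projection onto its kernel. We claim that, for $t>0$,

$$
e^{-tCL_B}\longrightarrow e^{-tPCL_1P}P\qquad(M\to\infty).\tag{14}
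$$

Indeed, solutions are bounded on bounded intervals, uniformly in $M$. Variation of constants then gives $\|(I-P)z(t)\|\le K(e^{-Mt/K}+1/M)$. Therefore

$$
P\dot z=-PCL_1Pz+O(e^{-Mt/K}+1/M),
$$

and Gronwall's inequality proves (14).

The vectors $\phi$ and $\psi$ are orthogonal in this inner product. By (13), the limiting motion of $z=\xi\phi+\zeta\psi$ is the undamped oscillator

$$
m_1\dot\xi=2\zeta,\qquad m_2\dot\zeta=-2\xi,\qquad m_1=c_1^{-1}+c_2^{-1},\quad m_2=c_2^{-1}+c_3^{-1}.
$$

A quarter period lasts $\frac\pi4\sqrt{m_1m_2}$. It maps $(\xi,\zeta)$ to $\big(\sqrt{m_2/m_1}\,\zeta,\,-\sqrt{m_1/m_2}\,\xi\big)$.

*The cycle.* Fix any $\rho>1$ and put $q=(1+\rho)/2$. Start with all gains equal to $1$. Lower $c_1$ to $1/\rho$ and wait a quarter period, during which $m_1/m_2=q$. Then lower $c_2=c_3$ to $1/\rho$ and wait a quarter period, during which $m_1=m_2$.

By (14), the limiting transition matrix first projects onto $\operatorname{span}\{\phi,\psi\}$ and then applies

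$$
(\xi,\zeta)\longmapsto\big(-q^{1/2}\xi,\ -q^{-1/2}\zeta\big).
$$

Its dominant eigenvalue $-q^{1/2}$ is simple, with left eigenvector $(\rho e_1,e_1,0)$. Also $M^{-1}|A_{12}|\mathbf 1_d\to\mathbf 1_d-e_2$, which is not orthogonal to $e_1$. Thus both conditions of Definition 3 hold for large $M$.

Fix such an $M$, and replace the two jumps of the gains by sufficiently short linear ramps. We obtain a pumping cycle of ratio $\rho$ whose exponent is as close as desired to

$$
\frac{\ln\big((1+\rho)/2\big)}{\ln\rho}.\tag{15}
$$

This quantity tends to $1$ as $\rho\to\infty$.

*More agents.* If $N>3$, give each agent $l\ge4$ the gain $c_1$ and the single incoming weight $A_{l1}=(2NM)^{-1}I_d$. Place these agents in $\mathcal V_2$. The matrix $D_1^{\rm out}$ increases by less than $I_d/(2M)$, so admissibility is preserved. The transition matrix becomes block triangular, its new eigenvalues lie in $(0,1)$, and $\ell$ extends by zeros. This proves part 2.

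If $b>2a$, the choice $\beta=0$ gives the final assertion. ∎

**Remark 2.** The case $a=b<1$ shows that square integrability is not needed for a common power-law gain. The same will hold under switching, by Theorem 3. In particular, $c(t)=(1+t)^{-1/3}$ does give almost sure consensus, although a finite-horizon simulation in [1] suggests otherwise.

At the order $1/t$ the estimate (6) is lost, and a much smaller mismatch becomes harmful.

**Theorem 2.** Let $N\ge3$, $d\ge2$ and $\rho>1$. There are an admissible network with fixed topology and continuous nonincreasing gains with

$$
\rho^{-1}\le(1+t)\,c_i(t)\le\rho\qquad\text{for all } i \text{ and } t\ge0,
$$

such that, for every initial state, $\mathbb E\|\varepsilon(t)\|^2$ is unbounded and $\varepsilon(t)$ is unbounded with positive probability.

*Proof.* Take the cycle of ratio $\rho$ constructed for Theorem 1. Multiplying all weights by a constant and rescaling time preserves admissibility and $\Psi$. We may therefore assume $T=\rho-1$.

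From time $0$, run cycles at levels $1,\rho^{-1},\rho^{-2},\dots$ without pauses. During the run at level $\rho^{-j}$ we have $\rho^j\le1+t\le\rho^{j+1}$ and $\rho^{-j-1}\le c_i\le\rho^{-j}$. This gives the stated bounds on the gains.

In the notation of Lemma 3, $\nu^{-j}\ell^\top X_j$ is a martingale. It is bounded in $L^2$ by (11), and its first increment has positive variance by (10). Hence it converges almost surely and in $L^2$ to a limit with positive variance. That limit is non-zero with positive probability. Since $|\nu|>1$, both assertions follow. ∎

**Remark 3.** Monotonicity cannot be removed from Theorem 1, even when $a=b$. Append to the above cycle a short ramp that returns all gains to $1$, and extend them periodically to functions $\tilde c_i$. For any continuous $c>0$ with $\int_0^\infty c=\infty$, put

$$
c_i(t)=c(t)\,\tilde c_i\Big(\int_0^tc(s)\,ds\Big).
$$

Then $c/\rho\le c_i\le c$. The transition matrix over one period still has spectral radius greater than one, so $\mathbb E\varepsilon(t)$ is unbounded for some initial state.

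### 4.2. Time-varying topology

The residual argument of Lemma 1 requires a constant $L_B$. The next theorem shows that the larger exponent $n-1$ is the true cost of letting the topology vary.

**Theorem 3.** Let $1\le n\le N$ and $0<a\le b<1$, and put $\gamma_n=(n-1)b-na$.

1. If $\gamma_n\le0$, every admissible network achieves mean square and almost sure non-trivial consensus for all gains in $\mathcal C_n(a,b)$. Moreover, $\mathbb E\|\varepsilon(t)\|^2=O(t^{\gamma_n})$.
2. Let $a<b$, $n\ge2$, $N\ge3$, $d\ge2$ and $\beta<\gamma_n$, and prescribe any constant $\delta>0$. There are an admissible network and gains in $\mathcal C_n(a,b)$ such that (7) holds for every initial state. The network switches among finitely many undirected complete graphs with definite weights. Every agent is informed at all times, and the dwell times tend to infinity.

In particular, for $N\ge3$ and $d\ge2$, either form of consensus is guaranteed over this class if and only if $(n-1)b\le na$.

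*Proof.* Part 1 follows from Lemmas 1 and 2. If $n\ge2$ and $a<b$, then $\kappa(b-a)-a<\gamma_n\le0$. Otherwise both exponents equal $-a$.

For part 2 we construct pumping cycles with exponent arbitrarily close to $n-1$. We begin with two operations on the noise-free system with constant gains. Each is a limit of transition matrices of undirected topologies. Admissibility will be restored at the end.

*Reset with survivor $i$.* Isolate agent $i$, and join every pair of the other agents by the weight $-I_d$. Since $N\ge3$, identity (2) shows that the grounded Laplacian on those agents is positive definite. As the duration tends to infinity, their errors tend to zero, while $z_i$ is unchanged.

*Transfer from $i$ to $j$.* Put $u_\alpha=e_1\cos\alpha+e_2\sin\alpha$. Use only the undirected edge between $i$ and $j$, with weight $I_d-u_\alpha u_\alpha^\top$. The vector

$$
\bar z=\frac{c_jz_i+c_iz_j}{c_i+c_j}
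$$

is conserved. The difference $r=z_i-z_j$ obeys $\dot r=-(c_i+c_j)(I_d-u_\alpha u_\alpha^\top)r$. As the duration tends to infinity, $r$ is replaced by $u_\alpha u_\alpha^\top r$.

Apply this successively for $\alpha=0,\pi/k,\dots,\pi$. The resulting map on $r$ is $-\cos^k(\pi/k)\,e_1e_1^\top$, which tends to $-e_1e_1^\top$ as $k\to\infty$. Now use $z_j=\bar z-\frac{c_j}{c_i+c_j}r$. If $z_j=0$ before the transfer, then in the limit

$$
z_j^{\rm after}=\frac{c_j}{c_i+c_j}\big(I_d+e_1e_1^\top\big)z_i^{\rm before}.\tag{16}
$$

*The cycle.* Start with all gains equal to $1$, and let the agents $l>n$ use the gain $c_1$. For $i=1,\dots,n$, in this order, do the following.

1. Lower $c_i$ to $1/\rho$.
2. Reset with survivor $i$.
3. Transfer from $i$ to $i+1$, where $n+1$ is read as $1$.

Finish with a reset with survivor $1$.

The scalar factor in (16) is $\rho/(1+\rho)$ in the first $n-1$ transfers and $1/2$ in the last. The limiting transition matrix therefore has only one non-zero block. This is the $(1,1)$ block

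$$
\frac12\Big(\frac{\rho}{1+\rho}\Big)^{n-1}\big(I_d+e_1e_1^\top\big)^n .
$$

Its dominant eigenvalue is simple and equals

$$
\nu_0=\Big(\frac{2\rho}{1+\rho}\Big)^{n-1}>1,
$$

with left eigenvector $(e_1,0,\dots,0)$. The corresponding exponent is

$$
2(n-1)\,\frac{\ln\big(2\rho/(1+\rho)\big)}{\ln\rho},\tag{17}
$$

which tends to $n-1$ as $\rho\downarrow1$.

*Admissibility.* Fix $\rho$. Choose $k$ large, and then choose long finite durations, so that the transition matrix is close to the above limit.

In each topology, add $\mu I_d$ to the weight of the transferring pair, if there is one, and add $-\mu I_d$ to the weight of every other pair. Here $\mu>0$ is small. Each topology is now undirected and complete, with definite weights. Since $N\ge3$, every vertex has a negative definite incoming edge. Thus Assumption 3.2 holds with all vertices in $\mathcal V_1$, and Remark 1 gives Assumption 3.3. Finally, replace the jumps of the gains by short linear ramps.

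These changes perturb the transition matrix by as little as desired. So condition 1 of Definition 3 holds, and the exponent is as close as desired to (17). In the first topology $|A_{12}|=\mu I_d$, and $\ell_1$ is close to $e_1$. Hence $\ell_1^\top|A_{12}|\mathbf 1_d\ne0$, which is condition 2.

Lemma 3 now proves part 2. If $\gamma_n>0$, the choice $\beta=0$ gives the final assertion. ∎

**Remark 4.** For $n\ge3$ choose

$$
\frac12<a<\frac{n-1}{n},\qquad\frac{na}{n-1}<b<1 .
$$

Every gain in Theorem 3 then satisfies $c_i\to0$, $\int_0^\infty c_i=\infty$ and $\int_0^\infty c_i^2<\infty$. If all agents adopted any one of these gains, the constructed network would reach consensus in both senses. When they keep their own gains, the error is almost surely unbounded. By Theorem 1, no admissible fixed topology can fail for these values of $a$ and $b$.

**Remark 5.** The thresholds are caused by the matrix weights. If every weight is a multiple of $I_d$, then $\max_i\|z_i\|$ is nonincreasing along the noise-free system. Lemma 2 then applies with $\kappa=0$, for all $0<a\le b<1$. The same conclusion holds for matrix weights on a fixed undirected topology, because $z^\top L_Bz$ is nonincreasing there. So the example in Theorem 1 must be directed, and the undirected example in Theorem 3 must vary in time.

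## 5. Numerical examples

The following values are evaluations of (15) and (17), not simulation results.

### 5.1. Fixed topology

Take the network (12) with $\rho=31$. In the limit $M\to\infty$, one cycle multiplies the growing mode by $-4$, and its exponent is $\ln16/\ln31\approx0.807$. For $a=0.3$ and $b=0.9$, Lemma 3 gives (7) with $\beta=0.18$, provided $M$ is large and the ramps are short. Larger values of $\rho$ allow every $\beta<0.3$.

### 5.2. Time-varying topology

Take $N=n=7$ and $a=0.6$. Every admissible fixed topology tolerates all $b\in[0.6,1)$. Time-varying topologies are guaranteed to tolerate exactly those with $b\le0.7$. For $\rho=1.1$, the limiting cycle has $\nu_0=(22/21)^6\approx1.32$ and exponent about $5.857$. With $b=0.8$ this gives (7) with $\beta=0.57$, although all seven gains are square integrable.

## 6. Conclusions

The common gain in the protocol of Niu and Wu can be replaced by nonincreasing individual gains between the orders $t^{-b}$ and $t^{-a}$, where $0<a\le b<1$, up to an exact limit. For admissible networks with $N\ge3$ and $d\ge2$, that limit is $b\le2a$ for fixed topologies. It is $(n-1)b\le na$ for time-varying topologies with $n$ different gains. Beyond these limits, staggered reductions of the gains can amplify the residual noise without bound.

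The thresholds are worst-case statements. The extremal gains alternate between plateaus and rapid descents, and a particular network may tolerate a larger mismatch. Sharpness for two agents, and the exact threshold of a given network, are not determined here.
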